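\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{Thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\bf A Short Proof that the Kernel Score is Strictly Proper with a Closed Form for Polynomial Bounds on the Bayes Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Masnadi-Shirazi's theorem that the Kernel Score is strictly proper when its projection vector is not orthogonal to the difference of the mean embeddings. The proof consists of one identity and Jensen's inequality. It dispenses with the injectivity theorem for the Maximum Mean Discrepancy, on which the original proof rests, and with the assumptions of universality, compactness, symmetry and smoothness. We then turn to the theorem with the longest proof in the same paper, which says that certain polynomial bounds decrease to the Bayes error. We show that these polynomials are running weighted averages of a decreasing sequence, and read the theorem off from this formula.
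\end{abstract}

\noindent{\it Keywords:} strictly proper scoring rule, kernel divergence, Jensen's inequality, maximum mean discrepancy, minimum risk, Bayes error bound

\section{Introduction}

A strictly proper score rewards the true distribution above every other one, which makes it a basic tool for eliciting and evaluating forecasts \cite{Savage,GR}. Kernels are a rich source of such scores. The classical kernel score has the Maximum Mean Discrepancy (MMD) \cite{MMD} as its divergence, and it is strictly proper exactly when the mean embedding is injective \cite[Theorem 1.1]{SZ}.

A different Kernel Score was introduced by Masnadi-Shirazi \cite{MS}. Two distributions are embedded in a Reproducing Kernel Hilbert Space (RKHS), projected onto one vector, and compared through a concave function $C$. The main result, Theorem 4 of \cite{MS}, is that this score is strictly proper if the vector is not orthogonal to the difference of the mean embeddings. The proof in \cite{MS}, which is the only one we know of, has two stages. The first starts from a vanishing divergence and derives in turn the equality of the projected densities, of the projected means and of the mean embeddings. The second recovers the distributions from their embeddings by the proof of Theorem 5 of \cite{MMD}. That stage approximates continuous functions uniformly by elements of a universal RKHS, and then uses the fact that continuous functions determine a measure.

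Here we replace the first stage by a single identity and remove the second. The inner product in the hypothesis is four times the covariance between the projected sample and its posterior class probability. The hypothesis thus prevents the posterior from being constant, and Jensen's inequality finishes the proof. No distribution has to be recovered from its embedding, so the argument is valid on any measurable space and for any strictly concave $C$.

The ingredients are not new. Measuring information by the Jensen gap of a concave function of the posterior goes back to DeGroot \cite{DeGroot}. Its equivalence with the $f$-divergences of \cite{AS,Csiszar} is explained by Reid and Williamson \cite[Section 4]{RW}, whose viewpoint we adopt. That the inner product is a difference of projected means is already used in \cite{MS}, and quantitative relations between $f$-divergences and differences of means are developed in \cite{AH}. Our point is that the theorem needs nothing more.

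We also give a short proof of Theorem 8 of \cite{MS}, which concerns a family of polynomial choices of $C$ introduced in \cite{MS13}. For this we use the expansion of $\min(\eta,1-\eta)$ in powers of $\eta(1-\eta)$. The expansion and its partial sums are familiar from the analysis of nearest neighbor rules \cite[Chapter 7]{Fukunaga}. We identify the polynomials with the normalized partial sums, an identification we have not seen elsewhere.

Section 2 collects the background. Section 3 states the main theorem, and Section 4 explains the role that remains for the injectivity of the MMD. Section 5 treats the polynomial bounds and Section 6 concludes. All proofs are in the supplementary material at the end.

\section{Background Material}

This section fixes the terminology and recalls the one inequality that the main proof uses.

\subsection{Strict Propriety and Jensen's Inequality}

A score $S(P,Q)$ of a forecast $P$ against a true distribution $Q$ is called strictly proper when
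\begin{equation}
\label{eq:proper}
S(P,Q)\le S(Q,Q),\quad\text{with equality if and only if } P=Q.
\end{equation}
This inequality is the property that \cite{MS} proves for the Kernel Score, and it is what the term means below. We do not assert that the Kernel Score is the expectation under $Q$ of a score $S(P,a)$ of single outcomes.

Let $C:[0,1]\to\mathbb R$ be strictly concave, let $m$ be a probability measure, and let $\eta$ be a measurable function with values in $[0,1]$ and mean $\int\eta\,dm=\frac12$. Jensen's inequality says that
\begin{equation}
\label{eq:jensen}
\int C(\eta)\,dm<C(\tfrac12)\quad\text{unless $\eta=\tfrac12$ $m$-almost everywhere.}
\end{equation}
To see this, note that $C$ lies strictly below a supporting line at $\frac12$ at every other point, and integrate.

\subsection{Kernel Mean Embeddings}

Let $\cal H$ be an RKHS of measurable real functions on a measurable space $\cal X$, with kernel $k$ and feature map $\Phi({\bf x})=k({\bf x},\cdot)$, so that $\langle f,\Phi({\bf x})\rangle_{\cal H}=f({\bf x})$. A distribution $P$ has the mean embedding ${\bm\mu}_P\in\cal H$ if every $f\in\cal H$ is $P$-integrable and
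\begin{equation}
\label{eq:embedding}
\langle f,{\bm\mu}_P\rangle_{\cal H}=\int f\,dP.
\end{equation}
As in \cite{MS}, we consider distributions that have mean embeddings, and the MMD of $P$ and $Q$ is $\|{\bm\mu}_P-{\bm\mu}_Q\|^2_{\cal H}$. We call $\cal H$ universal if $\cal X$ is a compact metric space with its Borel sets, $k$ is continuous, and $\cal H$ is uniformly dense in the continuous functions on $\cal X$.

\section{Strict Propriety of the Kernel Score and Divergence}

We first restate the two definitions of \cite{MS}, where the projection vector is written $\Phi({\bf w})$. We write $u$ for that vector normalized to unit length.

\begin{definition}
Let $u\in\cal H$ be a unit vector. The projected embedded distribution $P^p$ is the law of the real random variable $\langle u,\Phi({\bf x})\rangle_{\cal H}=u({\bf x})$ when ${\bf x}$ has law $P$.
\end{definition}

\begin{definition}
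\label{def:score}
Let $C:[0,1]\to\mathbb R$ be strictly concave with $C(\frac12)=\frac12$. Given $P$, $Q$ and $u$, form the mixture and the posterior
\[
m=\frac{P^p+Q^p}{2},\qquad \eta=\frac{dP^p}{d(P^p+Q^p)}\in[0,1].
\]
The Kernel Score and the Kernel Divergence are
\[
S(P,Q)=\int C(\eta)\,dm,\qquad KD(P,Q)=\tfrac12-S(P,Q).
\]
\end{definition}

When $P^p$ and $Q^p$ have densities $p$ and $q$, the score is $\int\frac{p+q}{2}\,C\big(\frac{p}{p+q}\big)$, which is the formula in \cite{MS}. That paper also requires $\cal H$ to be universal and $C$ to be symmetric, continuously differentiable and zero at both endpoints. The following theorem is its Theorem 4 without these requirements.

\begin{Thm}
\label{thm:main}
Suppose that, whenever $P\ne Q$, the projection vector is chosen so that
\begin{equation}
\label{eq:hyp}
\langle u,{\bm\mu}_P-{\bm\mu}_Q\rangle_{\cal H}\ne0.
\end{equation}
Then the Kernel Score is strictly proper, and $KD(P,Q)\ge0$ with equality if and only if $P=Q$.
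\end{Thm}
\noindent{\it Proof.} Given in Section \ref{app:main}.
\medskip

The vector $u$ may depend on the pair $(P,Q)$, as it does in the examples of \cite{MS}. When $P=Q$ no vector can satisfy (\ref{eq:hyp}), and the theorem allows any $u$.

\section{The Role of the Maximum Mean Discrepancy}

A vector satisfying (\ref{eq:hyp}) exists exactly when the MMD is positive, and then the canonical vector $({\bm\mu}_P-{\bm\mu}_Q)/\|{\bm\mu}_P-{\bm\mu}_Q\|_{\cal H}$ is one. The purpose of universality is to guarantee this existence for all $P\neq Q$. This is the content of Theorem 5 of \cite{MMD}, whose standard proof we include for completeness.

\begin{lemma}
\label{lem:universal}
If $\cal H$ is universal and $P\ne Q$, then ${\bm\mu}_P\ne{\bm\mu}_Q$.
\end{lemma}
\noindent{\it Proof.} Given in Section \ref{app:universal}.
\medskip

The lemma is not used in the proof of Theorem \ref{thm:main}. It does settle a question of interpretation. One could read the hypothesis of \cite{MS} as imposing (\ref{eq:hyp}) whenever ${\bm\mu}_P\ne{\bm\mu}_Q$, rather than whenever $P\ne Q$. In the universal setting of that paper the lemma shows that these are the same hypothesis, so both readings are covered.

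\section{Polynomial Bounds on the Bayes Error}

Consider any binary classification problem with feature distribution $m$ and posterior $\eta$. The minimum risk associated with $C$ and the Bayes error are
\[
R_C=\int C(\eta)\,dm,\qquad R^*=\int\min(\eta,1-\eta)\,dm.
\]
With the $m$ and $\eta$ of Definition \ref{def:score}, $R_C$ is the Kernel Score. For an integer $n\ge0$, the polynomial $C^*_{Poly-n}$ of \cite{MS}, which we abbreviate to $C_n$, is constructed by integrating twice and rescaling:
\begin{equation}
\label{eq:polydef}
F_n''(\eta)=-(\eta(1-\eta))^n,\quad F_n'(\tfrac12)=0,\quad F_n(0)=0,\qquad C_n=\frac{F_n}{2F_n(\frac12)}.
\end{equation}

Theorem 8 of \cite{MS} states that $R_{C_n}$ decreases to $R^*$. The argument given there compares consecutive unscaled polynomials by the mean value theorem. It then rescales them by different constants, a step that need not preserve an inequality. An explicit formula makes such comparisons unnecessary. Recall the binomial series
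\begin{equation}
\label{eq:series}
1-\sqrt{1-y}=\sum_{j\ge1}a_jy^j,\qquad a_1=\frac12,\qquad a_{j}=\frac{2j-3}{2j}\,a_{j-1}\quad(j\ge2).
\end{equation}
Its coefficients are positive, so by monotone convergence it holds on all of $[0,1]$, and $\sum_j a_j=1$.

\begin{Thm}
\label{thm:poly}
Put $y=4\eta(1-\eta)$. For every $n\ge0$,
\begin{equation}
\label{eq:average}
2C_n(\eta)=\frac{a_1y+a_2y^2+\dots+a_{n+1}y^{n+1}}{a_1+a_2+\dots+a_{n+1}}.
\end{equation}
Consequently $R_{C_n}\ge R_{C_{n+1}}\ge R^*$ for all $n\ge0$, and $R_{C_n}\to R^*$ as $n\to\infty$.
\end{Thm}
\noindent{\it Proof.} Given in Section \ref{app:poly}.
\medskip

For instance, $a_1,a_2,a_3$ are $\frac12,\frac18,\frac1{16}$, so $C_2=(8y+2y^2+y^3)/22$. Expanding gives
\[
C_2(\eta)=\frac{960}{11}\Big(\frac{\eta}{60}-\frac{\eta^4}{12}+\frac{\eta^5}{10}-\frac{\eta^6}{30}\Big),
\]
in agreement with the example worked out in \cite{MS}.

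\section{Conclusion}

The Kernel Score is strictly proper because a posterior that is correlated with the projected sample cannot be constant. Strict concavity is the only property of $C$ that this uses beyond its normalization, and universality of the kernel serves only to make a suitable projection vector available. The polynomial bounds decrease to the Bayes error because they are successive weighted averages of the powers of $4\eta(1-\eta)$.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

If $P=Q$ then $\eta=\frac12$ for every $u$, so $S(Q,Q)=\frac12$ and $KD(Q,Q)=0$.

Let $P\ne Q$. Since $dP^p=2\eta\,dm$ and $dQ^p=2(1-\eta)\,dm$, the posterior has mean $\int\eta\,dm=\frac12$, and (\ref{eq:hyp}) and (\ref{eq:embedding}) give
\[
0\ne\langle u,{\bm\mu}_P-{\bm\mu}_Q\rangle_{\cal H}=\int z\,dP^p(z)-\int z\,dQ^p(z)=4\int z\,\big(\eta(z)-\tfrac12\big)\,dm(z).
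\]
Thus $\eta$ is not $m$-almost everywhere equal to $\frac12$. Jensen's inequality (\ref{eq:jensen}) yields $S(P,Q)<\frac12=S(Q,Q)$, that is, $KD(P,Q)>0$. \qed

\section{Proof of Lemma \ref{lem:universal}}
\label{app:universal}

Suppose that ${\bm\mu}_P={\bm\mu}_Q$. By (\ref{eq:embedding}) we have $\int f\,dP=\int f\,dQ$ for all $f\in\cal H$. This equality passes to uniform limits, so it holds for all continuous $f$. Given a nonempty closed set $A$, apply it to $f_j({\bf x})=\max\{0,1-j\operatorname{dist}({\bf x},A)\}$ and let $j\to\infty$. Bounded convergence gives $P(A)=Q(A)$. The closed sets are stable under intersection and generate the Borel sets, so $P=Q$. \qed

\section{Proof of Theorem \ref{thm:poly}}
\label{app:poly}

Primes denote derivatives in $\eta$. We have $(y')^2=16(1-y)$ and $y''=-8$. With $b_j=8j(2j-1)a_j$, the chain rule and the recursion in (\ref{eq:series}) give
\[
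(a_jy^j)''=16j(j-1)a_j\,y^{j-2}-8j(2j-1)a_j\,y^{j-1}=b_{j-1}y^{j-2}-b_jy^{j-1},
\]
where the first term is absent for $j=1$. Let $G_n$ be the numerator in (\ref{eq:average}), viewed as a function of $\eta$. The sum over $j$ telescopes to
\[
G_n''=-b_{n+1}y^n=4^nb_{n+1}F_n''.
\]
Also $G_n(0)=0$ and $G_n'(\frac12)=0$, because $y(0)=0$ and $y'(\frac12)=0$. By (\ref{eq:polydef}) it follows that $G_n=4^nb_{n+1}F_n$. Hence $2C_n=G_n/G_n(\frac12)$, which is (\ref{eq:average}) since $y(\frac12)=1$.

For $\eta\in[0,1]$ we have $0\le y\le1$, so $y\ge y^2\ge y^3\ge\cdots$. Passing from $n$ to $n+1$ in (\ref{eq:average}) adds to a weighted average a term no larger than any already in it. Therefore $C_n\ge C_{n+1}$. By (\ref{eq:series}) the limit is
\[
\lim_{n\to\infty}C_n(\eta)=\frac{1-\sqrt{1-y}}{2}=\frac{1-|1-2\eta|}{2}=\min(\eta,1-\eta).
\]
Since $0\le C_n\le\frac12$, integration against $m$ and bounded convergence show that $R_{C_n}$ decreases to $R^*$. \qed

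\end{document}
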